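\documentclass[reqno, 10pt]{amsart}

\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]

\newcommand{\no}{\noindent}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\title[Powers and distortions of the $K$-extremal copula]
{On the powers and distortions of the $K$-extremal copula}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The $K$-extremal copula $C_K$ is the copula shared by the limit laws of the $K$ largest order statistics of iid samples. We determine the continuous distortions $h$ for which $h\circ C_K$ is a distribution function for every $K$. They are the probability generating functions, that is, only the distortions that preserve all distribution functions. In particular, for each non-integer $t>0$, however large, $C_K^t$ fails to be a distribution function once $K$ is large enough, although all positive powers are allowed when $K\le 3$. The same characterization holds for the finite-dimensional distributions of Brownian motion and of any random walk whose steps have finite positive variance.
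\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the study of block maxima one often raises a distribution function to a real power, for instance to pass from one block length to another, see Huser, Opitz and Thibaud \cite{hot}. In dimension one this is always possible. In higher dimensions it depends on the copula, and the laws that admit every positive power are the max-infinitely divisible laws of Balkema and Resnick \cite{balkemaresnick}. Sanfins and Valle \cite{sanfinsvalle}, extending the bivariate work \cite{mendessanfins}, described the copula $C_K$ common to all limit laws of the $K$ largest order statistics of an iid sample, and called it the $K$-extremal copula. Here we ask which powers of $C_K$ are distribution functions and, more generally, for which continuous distortions $h$ the composition $h\circ C_K$ is one. We have not found this question in the literature.

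There are obvious solutions. If $h(u)=\EE[u^N]$ for a positive integer random variable $N$, then $h\circ F$ is the distribution function of the componentwise maximum of $N$ independent vectors with distribution function $F$. By the work of Morillas \cite{morillas} and Ressel \cite{ressel}, recently reviewed in \cite{hhms}, these are the only distortions that preserve \emph{all} distribution functions in all dimensions. For a given sequence of positively dependent laws there can be many more. The comonotone copulas admit every distortion. The independence copulas admit every mixture of positive powers, see Kimberling \cite{kimberling}. The same is true for every stationary positively associated Markov chain with two states, as a consequence of Theorem 3.1 of Forsstr\"om, Gantert and Steif \cite{fgs}.

The $K$-extremal copulas also come from a Markov chain, and their densities are multivariate totally positive of order two. Nevertheless, we prove that a continuous distortion which preserves $C_K$ for every $K$ must be one of the obvious ones. This single sequence of copulas therefore imposes the same restriction as the class of all distribution functions. The conclusion is much stronger than a failure of max-infinite divisibility, which only requires some small power to be excluded: here every non-integer power is eventually excluded. We obtain the same characterization for Brownian motion and for random walks with finite positive variance. As a complement, we show that powers of $C_K$ start to be excluded at $K=4$.

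Section \ref{sec:stat} contains the results and an outline of the method. The proofs are collected in section \ref{sec:proofs}.

\section{Statements}
\label{sec:stat}

Let $\Gamma_1<\Gamma_2<\dots$ be the arrival times of a Poisson process of rate one. The Multivariate Generalized Extreme Value (MGEV) distributions, which are the limit laws of the $K$ largest order statistics, have densities of the form
$$
e^{-\Lambda(z_K)}\prod_{j=1}^K|\Lambda'(z_j)|,\qquad z_1>\dots>z_K,
$$
where $\Lambda$ is a decreasing bijection from an interval onto $(0,\infty)$, see \cite{sanfinsvalle}. The substitution $x_j=\Lambda(z_j)$ turns this into the density of $(\Gamma_1,\dots,\Gamma_K)$. Thus the $K$-extremal copula is the copula of $(-\Gamma_1,\dots,-\Gamma_K)$. In the notation of \cite{sanfinsvalle},
\begin{equation}
\label{eq:CK}
C_K(u_1,\dots,u_K)=\PP\big(\Gamma_j>-\log\psi_j(u_j),\ 1\le j\le K\big),
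\end{equation}
where $\psi_j$ is determined by $\PP(\Gamma_j>-\log\psi_j(u))=u$.

By a \emph{distortion} we mean a continuous nondecreasing function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(1)=1$. No differentiability is assumed. We say that $h$ is \emph{admissible} for a multivariate distribution function $F$ if $h\circ F$ is again a distribution function. For a copula $C$ and a bijective $h$, this says that $h(C(h^{-1}(u_1),\dots,h^{-1}(u_K)))$ is a copula. We call $h$ a \emph{probability generating function} if $h(u)=\EE[u^N]$ for a random variable $N$ with values in $\{1,2,\dots\}$.

\begin{remark}
\label{remark:basic}
A distortion $h$ is admissible for $F$ exactly when the increments of $h\circ F$ over rectangles are nonnegative, since the other properties of a distribution function hold automatically. Hence admissibility is preserved by increasing affine changes of the coordinates, by passing to a margin of any dimension, and by pointwise convergence to a distribution function. If the univariate margins of $F$ are continuous, it depends only on the copula of $F$. Probability generating functions are admissible for every $F$.
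\end{remark}

Our main result is the following.

\begin{theorem}
\label{thm:main}
A distortion is admissible for $C_K$ for every $K\ge2$ if and only if it is a probability generating function.
\end{theorem}

Since $C_K$ is a margin of $C_{K+1}$, a distortion that fails in one dimension fails in all higher dimensions. We single out two cases.

\begin{corollary}
\label{cor:powers}
\begin{enumerate}
\item[(i)] For each non-integer $t>0$ there is $K(t)$ such that, for $K\ge K(t)$, neither $C_K^t$ nor the $t$-th power of any $K$-dimensional MGEV distribution function is a distribution function.
\item[(ii)] Let $N$ take values in $\{1,2,\dots\}$, with $\PP(N=1)<1$. For all large $K$, $C_K$ is not the distribution function of the componentwise maximum of $N$ terms of an iid sequence of vectors independent of $N$.
\end{enumerate}
\end{corollary}

In low dimensions the situation is different.

\begin{proposition}
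\label{prop:low}
The function $C_K^t$ is a distribution function for every $t>0$ if and only if $K\le3$.
\end{proposition}

\begin{remark}
Let $t_K$ be the infimum of the numbers $s\ge0$ such that $C_K^t$ is a distribution function for all $t>s$. Every $K$-dimensional distribution function admits all powers $t\ge K-1$, see \cite{ressel}. Together with the results above this gives
$$
0=t_2=t_3<t_4\le t_5\le\dots,\qquad t_K\le K-1,\qquad \lim_{K\to\infty}t_K=\infty .
$$
We do not determine the rate of growth of $t_K$.
\end{remark}

Theorem \ref{thm:main} is deduced from a statement about the Gaussian fluctuations of $\Gamma_j$ for large $j$. Let $(B_t)_{t\ge0}$ be a standard Brownian motion.

\begin{theorem}
\label{thm:bm}
If a distortion is admissible for the distribution function of $(B_{s_1},\dots,B_{s_n})$ for all $n\ge1$ and all $0<s_1<\dots<s_n$, then it is a probability generating function.
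\end{theorem}

The next corollary covers the survival copula of $C_K$, which is the copula of $(\Gamma_1,\dots,\Gamma_K)$. It also covers the copula $\tilde C^{(n)}_K$ of the $K$ largest order statistics of $n$ iid observations with a continuous distribution function.

\begin{corollary}
\label{cor:walks}
Let $h$ be a distortion which is not a probability generating function.
\begin{enumerate}
\item[(i)] If $(Y_j)_{j\ge1}$ is a random walk whose iid steps have finite positive variance, then for all large $K$ the distortion $h$ is not admissible for the distribution function of $(Y_1,\dots,Y_K)$.
\item[(ii)] There is $K_0$ such that $h$ is not admissible for $\tilde C^{(n)}_K$ whenever $n\ge K\ge K_0$.
\end{enumerate}
\end{corollary}

We now describe the method. For a set $A$ of coordinates write $\partial_A=\prod_{i\in A}\partial_i$. If $g$ and $F$ are smooth and $I$ is nonempty, then
\begin{equation}
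\label{eq:chain}
\partial_I(g\circ F)=\sum_{\pi}g^{(|\pi|)}(F)\prod_{A\in\pi}\partial_AF ,
\end{equation}
where $\pi$ runs over the partitions of $I$ and $|\pi|$ is the number of blocks. To prove that $g^{(k)}\ge0$, we look for a positive combination of these identities in which the partitions with exactly $k$ blocks outweigh all the others. For Brownian motion, a block $A$ stands for a path that stays below a barrier at the observation times and touches it at the times in $A$. Up to end factors, its weight is that of a renewal set, as in the wetting models of statistical mechanics \cite{dgz,giacomin}. This leads to the following counting problem.

Write $[n]=\{1,\dots,n\}$ and let
$$
p(m)=\frac{m^{-3/2}}{\zeta(3/2)},\quad m\ge1,\qquad
w(A)=\prod_{i=1}^{l-1}p(a_{i+1}-a_i)\quad\textrm{for }A=\{a_1<\dots<a_l\},
$$
so that $w(A)=1$ for a singleton. For $\theta>0$ put
$$
W_j=W_j(n,\theta)=\sum w(A_1)\cdots w(A_j),
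$$
where the sum is over the unordered families of $j$ nonempty, pairwise disjoint subsets of $[n]$ with $|A_1|+\dots+|A_j|\ge\theta n$.

\begin{lemma}
\label{lem:key}
For every $k\ge1$ there are $\theta,\lambda,\sigma>0$ such that, for all large $n$, we have $W_k>0$ and
$$
e^{-j\lambda n}\,W_j\le e^{-\sigma jn}\,e^{-k\lambda n}\,W_k\qquad\textrm{for all } j\ge1,\ j\ne k .
$$
\end{lemma}

Informally, $j$ sets that share $\theta n$ points have total weight about $\exp\{-c\theta^2n/j\}$ if overlaps are allowed. The exponent is strictly concave in $j$, so a suitable price $e^{-\lambda n}$ per set selects any prescribed $j=k$. The delicate point is that forbidding overlaps changes the exponent by only $o(\theta^2)n$ as $\theta\to0$, although the expected number of overlaps is of order $\theta^2n$. The reason is that overlaps come in large clusters, because the intersection of two independent renewal sets with gap law $p$ is recurrent. The exponent $3/2$ is the borderline case for this recurrence, a fact that is familiar from disordered pinning models \cite{glt}.

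\section{Proofs}
\label{sec:proofs}

The proofs are given in the order of the statements. Lemma \ref{lem:key} implies Theorem \ref{thm:bm}, from which Theorem \ref{thm:main} and the corollaries follow. Proposition \ref{prop:low} is independent of the rest.

\bigskip

\no\textbf{Proof of Theorem \ref{thm:main}:}
Sufficiency is part of Remark \ref{remark:basic}. For necessity, consider any random walk $(Y_j)$ whose steps have mean $\mu$ and variance $v\in(0,\infty)$. Suppose that $h$ is admissible for the distribution function of $(Y_1,\dots,Y_K)$ for every $K$. Given $0<s_1<\dots<s_n$, the vectors
$$
\Big(\frac{Y_{\lfloor ms_i\rfloor}-\mu ms_i}{\sqrt{vm}}\Big)_{1\le i\le n}
$$
converge in distribution to $(B_{s_1},\dots,B_{s_n})$ as $m\to\infty$. The limit has a continuous distribution function, so the distribution functions converge pointwise. By Remark \ref{remark:basic}, $h$ satisfies the hypothesis of Theorem \ref{thm:bm}, and so it is a probability generating function. The theorem is the case $Y_j=-\Gamma_j$. $\square$

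\bigskip

\no\textbf{Proof of Corollary \ref{cor:powers}:}
If $t$ is not an integer, then $u^t$ is not a power series at the origin. Hence (i) follows from Theorem \ref{thm:main} and Remark \ref{remark:basic}. In (ii), the function $f(u)=\EE[u^N]$ is a strictly convex increasing bijection of $[0,1]$. Its inverse is a strictly concave distortion, and hence is not a probability generating function. For large $K$, therefore, $f^{-1}\circ C_K$ is not a distribution function. This means that no distribution function $F$ satisfies $f\circ F=C_K$. $\square$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:low}:}
For $x\in(0,\infty)^K$ let $H(x)=\PP(\Gamma_j>x_j,\ 1\le j\le K)$. This function is positive and continuous, and it is smooth off the hyperplanes $x_i=x_j$. Off these hyperplanes put $\kappa_A=(-1)^{|A|}\partial_A\log H$. Applying (\ref{eq:chain}) to $\exp(t\log H)$ gives
\begin{equation}
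\label{eq:cum}
(-1)^K\partial_{[K]}H^t=H^t\sum_\pi t^{|\pi|}\prod_{A\in\pi}\kappa_A .
\end{equation}
The hyperplanes contribute no singular term to the left side. Indeed, every subvector $(\Gamma_j)_{j\in A}$ has a bounded density, so every weak derivative $\partial_AH$ is a bounded function. Mollifying $H$ and using dominated convergence, we see that (\ref{eq:cum}) holds in the sense of distributions. By (\ref{eq:CK}), $C_K^t$ is thus a distribution function if and only if the right side of (\ref{eq:cum}) is nonnegative almost everywhere. Below we write $e_m(y)=\sum_{i=0}^my^i/i!$.

Let $K=3$. We check that all the $\kappa_A$ are nonnegative, which is clear if $|A|=1$. In the region $x_1<x_2<x_3$ put $a=x_2-x_1$ and $b=x_3-x_2$. Counting the Poisson points in the two intervals gives $H=e^{-x_3}J$ with $J=e_2(b)+ae_1(b)$. Differentiation yields
$$
\kappa_{12}=\frac{e_2(b)}{J^2},\quad
\kappa_{13}=\frac{b+b^2/2}{J^2},\quad
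\kappa_{23}=\frac{a(1+a+b)}{J^2},\quad
\kappa_{123}=\frac{a+e_1(b)e_2(b)}{J^3}.
$$
In each of the other regions, $H$ is one of
$$
e^{-x_1},\qquad e^{-x_2}e_1(x_2-x_1),\qquad e^{-x_3}e_2(x_3-x_1).
$$
There the claim follows from the log-concavity of $e_1$ and $e_2$ on $[0,\infty)$. So all positive powers are admissible for $C_3$, and also for its margin $C_2$.

Let $K=4$ and $x_1<x_2<x_3<x_4$, with successive gaps $a,b,c$. Writing $e_m$ for $e_m(c)$, we now have $H=e^{-x_4}(P+aQ)$, where
$$
P=e_3+be_2+\tfrac12b^2e_1,\qquad Q=\partial_bP=e_2+be_1 .
$$
It follows that
$$
\kappa_{12}=(\partial_b-\partial_a)\frac{Q}{P+aQ}=\frac{e_1P}{(P+aQ)^2},\qquad
\kappa_{1234}=\partial_c(\partial_b-\partial_c)\kappa_{12}.
$$
Moreover $e_1P=Q^2/2+R$, where
$$
R=e_1e_3-\frac{e_2^2}{2}=\frac{(1+c)^2}{2}+\frac{c^3}{6}+\frac{c^4}{24}.
$$
Since $a^2\kappa_{12}$ is smooth in $(1/a,b,c)$ at $1/a=0$,
$$
\lim_{a\to\infty}a^2\kappa_{1234}=\partial_c(\partial_b-\partial_c)\frac{R}{Q^2}.
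$$
As $b\to\infty$, we have $\partial_c\partial_b(R/Q^2)=O(b^{-3})$ and $b^2\partial_c^2(R/Q^2)\to(R/e_1^2)''$. Therefore
$$
\lim_{b\to\infty}\lim_{a\to\infty}a^2b^2\kappa_{1234}
=-\Big(\frac{R}{e_1^2}\Big)''=-\frac{(1+c)^4+8(1+c)-9}{12(1+c)^4}<0
$$
for every $c>0$. Hence $\kappa_{1234}<0$ at some point. For small $t>0$, the right side of (\ref{eq:cum}) is negative near that point. Thus $C_4^t$ is not a distribution function, and neither is $C_K^t$ for $K\ge4$. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:bm}:}
Let $h$ be the distortion. We regularize $h$, prove that each derivative of the regularized function is nonnegative, and conclude with Bernstein's theorem. This general scheme is the one used by Horn \cite{horn} for functions acting entrywise on positive definite matrices. We denote by $\phi$ and $\Phi$ the standard normal density and distribution function.

\medskip

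\no\emph{Step 1: Regularization.}
Let $F$ be the distribution function of $(B_{s_1},\dots,B_{s_n})$ and let $r\in(0,1)$. As $\eps\downarrow0$,
$$
\PP\big(B_\eps\le\sqrt\eps\,\Phi^{-1}(r),\ B_{s_i}\le x_i\textrm{ for }1\le i\le n\big)\longrightarrow rF(x).
$$
A distribution function has nonnegative mixed increments in any nonempty set of its variables, the others being fixed. By the hypothesis and the continuity of $h$, the function $x\mapsto h(rF(x))$ has the same property.

Fix $\beta\in(0,1)$. Let $Z=\beta\sum_{i\ge1}i^{-2}V_i$, where the $V_i$ are independent and uniform on $(0,1)$, and put
$$
g(u)=\EE\big[h(ue^{-Z})\big].
$$
The density of $\beta i^{-2}V_i$ has as its derivative a signed measure of total variation $2i^2/\beta$. We differentiate each of the first $j$ convolution factors of the density $\eta$ of $Z$ once. This shows that $\eta$ is smooth, with $\|\eta^{(j)}\|_1\le(2/\beta)^j(j!)^2$. Since $g(e^x)=\int h(e^{x-y})\eta(y)\,dy$, the function $g$ is smooth on $(0,1)$, and $|D^jg|\le\|\eta^{(j)}\|_1$ for $D=u\,d/du$. Now
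$$
u^jg^{(j)}=D(D-1)\cdots(D-j+1)g,
$$
and the absolute values of the coefficients of this polynomial in $D$ add up to $j!$. Hence
\begin{equation}
\label{eq:gevrey}
|g^{(j)}(u)|\le\Big(\frac{2j^3}{\beta u}\Big)^j,\qquad j\ge1,\ 0<u<1 .
\end{equation}
The Gaussian distribution function $F$ is smooth and takes values in $(0,1)$. Averaging over $r=e^{-Z}$, we obtain
\begin{equation}
\label{eq:pos}
\partial_I(g\circ F)\ge0\qquad\textrm{for every nonempty }I\subseteq[n].
\end{equation}

\medskip

\no\emph{Step 2: The derivatives of $F$ on the diagonal.}
Fix $k\ge1$ and $u\in(0,1)$, and take $\theta,\lambda,\sigma$ from Lemma \ref{lem:key}. From now on $n$ is large, $F$ is the distribution function of $(B_{T+1},\dots,B_{T+n})$, and
$$
T=e^{2\lambda n},\qquad y=\Phi^{-1}(u),\qquad x=(y\sqrt T,\dots,y\sqrt T).
$$
Let $S_i=B_{T+i}-B_T$. Since $\max_{i\le n}|S_i|/\sqrt T\to0$ in probability, $u_n:=F(x)$ converges to $u$.

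We use two classical facts on random walks, see Chapter XII of \cite{feller}. The first is Sparre Andersen's formula
$$
q_m:=\PP(S_1\le0,\dots,S_m\le0)=\binom{2m}{m}4^{-m}\ge\frac1{m+1},\qquad m\ge0 .
$$
The second is that, given $S_m=0$, the probability that $S_1,\dots,S_{m-1}\le0$ equals $1/m$. This holds because the increments remain exchangeable, and almost surely exactly one of their $m$ cyclic shifts has this property. Multiplying $1/m$ by the density of $S_m$ at zero gives
$$
(2\pi)^{-1/2}m^{-3/2}=\frac{p(m)}{z},\qquad\textrm{where } z=\frac{\sqrt{2\pi}}{\zeta(3/2)} .
$$

For nonempty $A\subseteq[n]$, the derivative $\partial_AF(x)$ is the density of $(B_{T+i})_{i\in A}$ at the level $y\sqrt T$, times the conditional probability that the other coordinates do not exceed that level. By the Markov property,
$$
z^{|A|}\,\partial_AF(x)=z\,\alpha_{\min A}\,w(A)\,q_{n-\max A},
$$
where
$$
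\alpha_i=T^{-1/2}\,\EE\Big[\phi\big(y-S_i/\sqrt T\big);\ S_m\le S_i\textrm{ for }1\le m<i\Big].
$$
Clearly $z\alpha_i\le T^{-1/2}$. By time reversal and symmetry, the event in the last expectation has probability $q_{i-1}\ge1/n$. Also $\PP(|S_i|>\sqrt T)\le n/T\le1/(2n)$ for large $n$. Hence $\alpha_i\ge\phi(|y|+1)/(2n\sqrt T)$. Since $1/n\le q_{n-\max A}\le1$, we obtain
\begin{equation}
\label{eq:block}
\frac{c}{n^2}\,e^{-\lambda n}\,w(A)\le z^{|A|}\,\partial_AF(x)\le e^{-\lambda n}\,w(A),
\end{equation}
with $c=z\phi(|y|+1)/2$.

\medskip

\no\emph{Step 3: Isolating the $k$-th derivative.}
Multiply (\ref{eq:pos}) at the point $x$ by $z^{|I|}$, and sum over all $I\subseteq[n]$ with $|I|\ge\theta n$. By (\ref{eq:chain}),
\begin{equation}
\label{eq:sum}
\sum_{j=1}^ng^{(j)}(u_n)\,M_j\ge0,\qquad
M_j=\sum\prod_{i=1}^jz^{|A_i|}\,\partial_{A_i}F(x),
\end{equation}
where the last sum runs over the families that define $W_j$. By (\ref{eq:block}) and Lemma \ref{lem:key}, $M_k>0$ and
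$$
\frac{M_j}{M_k}\le\Big(\frac{n^2}{c}\Big)^ke^{-\sigma jn},\qquad j\ne k .
$$
Divide (\ref{eq:sum}) by $M_k$, and apply (\ref{eq:gevrey}) with $j\le n$ and $u_n\ge u/2$. This gives
$$
g^{(k)}(u_n)\ge-\Big(\frac{n^2}{c}\Big)^k\sum_{j\ge1}\Big(\frac{4n^3e^{-\sigma n}}{\beta u}\Big)^j .
$$
The right side tends to zero as $n\to\infty$, so $g^{(k)}(u)\ge0$.

As $k$ and $u$ were arbitrary, all forward differences of $g$ on $[0,1]$ are nonnegative. Since $g\to h$ uniformly as $\beta\downarrow0$, the same holds for $h$. Bernstein's theorem, see Section VII.2 of \cite{feller}, states that a nonnegative continuous function on $[0,1]$ whose forward differences of all orders are nonnegative is the sum of a power series with nonnegative coefficients. Since $h(0)=0$ and $h(1)=1$, $h$ is a probability generating function. $\square$

\bigskip

\no\textbf{Proof of Corollary \ref{cor:walks}:}
The proof of Theorem \ref{thm:main} shows that, in the setting of (i), $h$ fails for some $K$. It then fails for all larger $K$ by Remark \ref{remark:basic}.

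If (ii) were false, $h$ would be admissible for $\tilde C^{(n_m)}_{K_m}$ along a sequence with $n_m\ge K_m\to\infty$. For fixed $K$, it would then be admissible for the margin $\tilde C^{(n_m)}_K$ for all large $m$. By Proposition 2.4 of \cite{sanfinsvalle}, $\tilde C^{(n)}_K$ converges to $C_K$ as $n\to\infty$. So $h$ would be admissible for every $C_K$, contrary to Theorem \ref{thm:main}. $\square$

\bigskip

It remains to prove Lemma \ref{lem:key}, for which we need some notation. For $\lambda\ge0$ define
$$
L(\lambda)=-\log\sum_{m\ge1}p(m)e^{-\lambda m},\qquad p_\lambda(m)=p(m)e^{L(\lambda)-\lambda m}.
$$
The function $L$ is strictly increasing with $L(0)=0$, and $p_\lambda$ is a probability distribution. Let $w_\lambda$ be defined like $w$, with $p_\lambda$ in place of $p$. Then
\begin{equation}
\label{eq:tilt}
w_\lambda(A)=w(A)\exp\big\{L(\lambda)(|A|-1)-\lambda(\max A-\min A)\big\}.
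\end{equation}
Let $v_\lambda(m)$ be the probability that a renewal process with gap law $p_\lambda$, started at $0$, visits $m$. It is the sum of $w_\lambda(A)$ over the sets with $\min A=0$ and $\max A=m$.

For $\lambda>0$ the mean of $p_\lambda$ is $L'(\lambda)<\infty$. Hence there is a stationary renewal set $\tau\subseteq\mathbb Z$ with gap law $p_\lambda$, and each integer belongs to it with probability $d_\lambda=1/L'(\lambda)$. Comparing sums with integrals we find that, as $\lambda\downarrow0$,
$$
\sum_mp(m)(1-e^{-\lambda m})\sim\gamma\sqrt\lambda,\qquad
\sum_mmp(m)e^{-\lambda m}\sim\frac{\gamma}{2\sqrt\lambda},\qquad
\gamma=\frac{2\sqrt\pi}{\zeta(3/2)} .
$$
Consequently, for every fixed $r>0$,
\begin{equation}
\label{eq:asymp}
L(\lambda)\sim\gamma\sqrt\lambda,\qquad d_\lambda\sim\frac{2\sqrt\lambda}{\gamma},\qquad d_\lambda L(r^2\lambda)\sim2r\lambda .
\end{equation}

The next lemma bounds the cost of forbidding overlaps.

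\begin{lemma}
\label{lem:avoid}
Fix $k\ge1$ and let $\tau_1,\dots,\tau_k$ be independent copies of $\tau$. Let $D_n$ be the event that the sets $\tau_i\cap[n]$ are pairwise disjoint. There is a function $\delta(\lambda)$, tending to zero as $\lambda\downarrow0$, such that for all small $\lambda>0$
$$
\liminf_{n\to\infty}\frac1n\log\PP(D_n)\ge-\delta(\lambda)\,\lambda .
$$
\end{lemma}

\no\textbf{Proof of Lemma \ref{lem:avoid}:}
We first check that $\tau$ is associated, meaning that any two increasing events depending on finitely many sites are nonnegatively correlated. This is a lattice version of a result of Burton and Waymire \cite{burtonwaymire}. Given that $-M,M\in\tau$, the law of $\tau\cap(-M,M)$ is proportional to the strictly positive weight $\omega(A)=w_\lambda(A\cup\{-M,M\})$. We claim that, for sites $i<j$ of $(-M,M)$ outside $A$,
$$
\omega(A\cup\{i,j\})\,\omega(A)\ge\omega(A\cup\{i\})\,\omega(A\cup\{j\}).
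$$
If a point of $A$ lies between $i$ and $j$, the two sides are equal. Otherwise let $a<i$ and $b>j$ be the nearest points of $A\cup\{-M,M\}$. The claim then reduces to
$$
p_\lambda(j-i)\,p_\lambda(b-a)\ge p_\lambda(j-a)\,p_\lambda(b-i).
$$
This holds because the exponential factors cancel and
$$
(j-a)(b-i)-(j-i)(b-a)=(i-a)(b-j)>0 .
$$
For a strictly positive weight, the two-site inequality implies the lattice condition $\omega(A\cup A')\omega(A\cap A')\ge\omega(A)\omega(A')$. So the conditional law is associated, by the FKG inequality \cite{fkg}. Under this law, given sites $i_1<\dots<i_l$ are all occupied with probability
$$
\frac{v_\lambda(i_1+M)\,v_\lambda(M-i_l)}{v_\lambda(2M)}\prod_{m=1}^{l-1}v_\lambda(i_{m+1}-i_m).
$$
By the renewal theorem the first factor tends to $d_\lambda$ as $M\to\infty$. The finite-dimensional laws therefore converge to those of $\tau$, which is thus associated. By independence, the family $(\tau_1,\dots,\tau_k)$ is associated as well.

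Next let $\ell=\lceil1/\lambda\rceil$. Let $I$ be an interval of $\ell$ integers, and let $I'$ be the union of $I$ and the next $\ell$ integers. The expected size of $\tau_1\cap\tau_2\cap I'$ is $2\ell d_\lambda^2$. If $\tau_1\cap\tau_2$ meets $I$, both processes start afresh at their first common point in $I$. The conditional expected size of $\tau_1\cap\tau_2\cap I'$ is then at least $\sum_{m=0}^{\ell-1}v_\lambda(m)^2$. Hence
$$
\PP(\tau_1\cap\tau_2\cap I\ne\emptyset)\le\rho_\lambda:=\frac{2\ell d_\lambda^2}{\sum_{m=0}^{\ell-1}v_\lambda(m)^2}.
$$

We show that $\rho_\lambda\to0$ as $\lambda\downarrow0$. The numerator stays bounded by (\ref{eq:asymp}). Since $v_\lambda(m)\to v_0(m)$ for each $m$, it is enough by Fatou's lemma to prove that $\sum_mv_0(m)^2=\infty$. The renewal equation gives
$$
\sum_{m\ge0}v_0(m)e^{-\lambda m}=\frac1{1-e^{-L(\lambda)}}\sim\frac1{\gamma\sqrt\lambda}.
$$
By the Cauchy--Schwarz inequality, for every $M$ the left side is at most
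$$
M+\Big(\sum_{m\ge M}v_0(m)^2\Big)^{1/2}(1-e^{-2\lambda})^{-1/2}.
$$
Letting $\lambda\downarrow0$ we get $\sum_{m\ge M}v_0(m)^2\ge2/\gamma^2$ for every $M$, so the series diverges.

Finally, cover $[n]$ by $\lceil n/\ell\rceil$ intervals $I$ of $\ell$ integers. For $i<j$ the events $\{\tau_i\cap\tau_j\cap I=\emptyset\}$ are decreasing. Once $\rho_\lambda<1$, association therefore gives
$$
\PP(D_n)\ge(1-\rho_\lambda)^{\binom k2\lceil n/\ell\rceil}.
$$
The lemma follows with $\delta(\lambda)=-\binom k2\log(1-\rho_\lambda)$. $\square$

\bigskip

\no\textbf{Proof of Lemma \ref{lem:key}:}
We take
$$
\eps=\frac1{24k(k+1)^2},\qquad\theta=(1-\eps)\,k\,d_\lambda,
$$
where $\lambda>0$ is small and will be fixed at the end. Throughout, $o(1)$ denotes a quantity that tends to zero as $\lambda\downarrow0$ and depends on neither $n$ nor $j$.

\medskip

\no\emph{Step 1: An upper bound for every $j$.}
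Let $\mu>0$. We group the nonempty subsets of $[n]$ according to their minimum and maximum. By (\ref{eq:tilt}) and $v_\mu\le1$,
\begin{equation}
\label{eq:one}
\sum_{\emptyset\ne A\subseteq[n]}w(A)\,e^{L(\mu)|A|}\le n^2e^{L(\mu)+\mu n}.
\end{equation}
Every family counted in $W_j$ satisfies $\exp\{L(\mu)(\sum_i|A_i|-\theta n)\}\ge1$. Inserting this factor, and then dropping the constraints of size and disjointness, we get
$$
W_j\le\big(n^2e^{L(\mu)}\big)^j\exp\big\{n\big(j\mu-\theta L(\mu)\big)\big\}.
$$
Take $\mu=r^2\lambda$ with $r\in(0,2]$ fixed. By (\ref{eq:asymp}), for all $j$ and $n$,
\begin{equation}
\label{eq:upper}
e^{-j\lambda n}W_j\le\big(n^2e^{L(4\lambda)}\big)^j
\exp\Big\{n\lambda\big[j(r^2-1)-2(1-\eps)kr+o(1)\big]\Big\}.
\end{equation}

\medskip

\no\emph{Step 2: A lower bound for $j=k$.}
Let $\bar p_\lambda(m)=\sum_{i\ge m}p_\lambda(i)$, and note that $\bar p_\lambda(m)\le e^{L(\lambda)-\lambda m}$. For nonempty $A\subseteq[n]$,
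$$
\PP(\tau\cap[n]=A)=d_\lambda\,\bar p_\lambda(\min A)\,w_\lambda(A)\,\bar p_\lambda(n+1-\max A).
$$
Together with (\ref{eq:tilt}) and $d_\lambda\le1$, this gives
\begin{equation}
\label{eq:compare}
\PP(\tau\cap[n]=A)\le w(A)\,e^{L(\lambda)(|A|+1)-\lambda n}.
\end{equation}
Moreover, for fixed $\lambda$,
$$
\PP(\tau\cap[n]=\emptyset)=d_\lambda\sum_{m>n}\bar p_\lambda(m)=O(e^{-\lambda n}).
$$
Put $N_n=|\tau\cap[n]|$. From (\ref{eq:one}) and (\ref{eq:compare}) it follows that, for every $\mu>0$,
$$
\limsup_{n\to\infty}\frac1n\log\EE\big[e^{(L(\mu)-L(\lambda))N_n}\big]\le\mu-\lambda .
$$
We apply Markov's inequality with $\mu=(1+\eps)^2\lambda$ to the event $N_n\ge(1+\eps)d_\lambda n$, and with $\mu=(1-\eps)^2\lambda$ to the event $N_n\le(1-\eps)d_\lambda n$. By (\ref{eq:asymp}), the exponential rates of their probabilities are at most
$$
\mu-\lambda-(1\pm\eps)\,d_\lambda\big(L(\mu)-L(\lambda)\big)=\big(-\eps^2+o(1)\big)\lambda .
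$$
For small $\lambda$ this is strictly less than $-\delta(\lambda)\lambda$, with $\delta$ as in Lemma \ref{lem:avoid}.

Let $E_n$ be the event that $D_n$ occurs and that each $|\tau_i\cap[n]|$ lies between $(1-\eps)d_\lambda n$ and $(1+\eps)d_\lambda n$. By Lemma \ref{lem:avoid} and a union bound, for small $\lambda$,
$$
\liminf_{n\to\infty}\frac1n\log\PP(E_n)\ge-\delta(\lambda)\lambda .
$$
On $E_n$ the sets $\tau_i\cap[n]$ form one of the families counted in $W_k$. Hence (\ref{eq:compare}) gives
$$
\PP(E_n)\le k!\,W_k\exp\big\{kL(\lambda)\big((1+\eps)d_\lambda n+1\big)-k\lambda n\big\}.
$$
Using (\ref{eq:asymp}) once more, we conclude that
\begin{equation}
\label{eq:lower}
\liminf_{n\to\infty}\frac1n\log\big(e^{-k\lambda n}W_k\big)\ge-\big(2k(1+\eps)+o(1)\big)\lambda .
\end{equation}
In particular $W_k>0$ for large $n$.

\medskip

\no\emph{Step 3: Comparison.}
Apart from the $o(1)$ terms, the coefficients of $n\lambda$ in (\ref{eq:upper}) and (\ref{eq:lower}) differ by
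$$
(r-1)\big(j(r+1)-2k\big)+2k\eps(1+r).
$$
Since $r\le2$, the last term is at most $6k\eps=1/(4(k+1)^2)$. If $j>k$ we choose $r=k/(k+1)$, and then
$$
(r-1)\big(j(r+1)-2k\big)=-\frac{j+2k(j-k-1)}{(k+1)^2}\le-\frac j{(k+1)^2}.
$$
If $j<k$ we choose $r=(k+1)/k$, and then
$$
(r-1)\big(j(r+1)-2k\big)\le-\frac{k+1}{k^2}\le-\frac j{(k+1)^2}.
$$
Only two values of $r$ are used. We can therefore fix $\lambda$ so small that Step 2 applies and that, for both values, the $o(1)$ terms in (\ref{eq:upper}) and (\ref{eq:lower}) add up to less than $1/(4(k+1)^2)$. For all large $n$, simultaneously for all $j\ne k$, we then have
$$
\frac{e^{-j\lambda n}W_j}{e^{-k\lambda n}W_k}\le
\Big(n^2e^{L(4\lambda)}\exp\Big\{-\frac{n\lambda}{2(k+1)^2}\Big\}\Big)^j .
$$
The lemma follows with $\sigma=\lambda/(4(k+1)^2)$. $\square$

\bigskip

\end{document}
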